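# Rational response levels and the averaged isotonic estimate of effective dosage in dense designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bhattacharya–Lin estimate $\tilde\zeta_p$ of the effective dosage $\zeta_p=F^{-1}(p)$ averages inverted isotonic MLEs over $r$ interleaved groups of dosages. We ask whether averaging makes $p\mapsto\tilde\zeta_p$ smooth on the scale of its own error, and show that in dense designs it does not. Let $F$ be $C^2$ with positive derivative, take $n$ binary responses at each of $m$ equidistant dosages, and suppose that $N=mn$, $m/(n^{3/2}\log^{20}N)\to\infty$ and $r\sim\nu N^{2/5}$. At an interior level $p$ for which $np$ has a fixed denominator $b$, the curve jumps by an asymptotically deterministic amount proportional to $N^{-2/5}/b$. Its rescaled limit is flat to infinite order on both sides of the jump. The Normal limit of $N^{2/5}(\tilde\zeta_p-\zeta_p)$ is displaced by half the rescaled jump, so that for fixed $n$ its mean contains Thomae's function of $np$. These results follow from an expansion of the bias which is locally uniform in $p$. A short average over $p$ removes the effect.

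**Keywords:** Effective dosage; quantal response; pool-adjacent-violators; local limit theorem; Thomae's function

## 1. Introduction

Effective dosages and benchmarks are nearly always reported at simple fractions, such as the response levels $1/2$, $1/10$ or $1/20$. One does not expect a nonparametric estimate to treat these levels differently from their neighbors. We show in this article that the averaged isotonic estimate does, by an amount comparable to its standard error.

Let $F(x)$ be the probability of response at dosage $x\in[0,1]$, with $F$ increasing, and let $\zeta_p=F^{-1}(p)$. At each dosage $x_i=i/m$ $(1\le i\le m)$ one observes $n$ binary responses. All $N=mn$ responses are independent. Split the dosages into $r$ groups, the $j$-th being $x_j,x_{j+r},x_{j+2r},\dots$. If $\hat p_1,\hat p_2,\dots$ are the observed proportions in one group, its isotonic MLE is given by the pool-adjacent-violators (PAV) formula of Ayer et al. (1955),

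$$\tilde p_i=\max_{s\le i}\ \min_{t\ge i}\ \frac{\hat p_s+\dots+\hat p_t}{t-s+1}.\tag{1.1}$$

Linear interpolation, as in Bhattacharya and Kong (2007), turns these values into a curve $\tilde F_j$. The estimate of Bhattacharya and Lin (2010) is

$$\tilde\zeta_p=\frac1r\sum_{j=1}^r\tilde\zeta_{p,j},\qquad \tilde\zeta_{p,j}=\inf\{x:\tilde F_j(x)\ge p\},\tag{1.2}$$

where the largest dosage of the group is used if the set is empty. Those authors also adjoin $x_1$ and $x_m$ to every group. By Step 1 below, this affects none of our results.

Their theory requires $m=o(n^{3/2}/\log^{5/2}n)$ and uses groups so sparse that, with high probability, nothing is pooled. We consider the other side of the threshold $m\approx n^{3/2}$, which includes every fixed $n$.

Here is the mechanism to be studied. A pooled block of $v$ dosages has a fitted value with denominator $nv$. If $np$ has denominator $b$, this value either equals $p$ or misses it by at least $1/(bnv)$. In a group of $M=N/r$ subjects, $nv$ is typically of order $M^{2/3}$, so the gap is far smaller than the error $M^{-1/3}$ of that group. However, the gap is at the same place in every group, while the errors average out.

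The closest earlier work concerns the bias of isotonic estimates. For a random design of size $M$, Banerjee et al. (2019) bound the bias of the inverse by $o(M^{-1/2})$, deduce the rate $N^{-3/8}$ for averages over subsamples, and ask for the true order of the bias. Dai et al. (2020) obtain the order $M^{-2/3}$, up to logarithms, for the fitted values. Han and Kato (2022) prove Berry–Esseen bounds of order $M^{-1/3}$, also up to logarithms. An effect of the size found here lies inside all these error terms. The first order transition between sparse and dense grids is due to Tang et al. (2012). Other consequences of the discreteness of binary data appear in Rossellini et al. (2026), on the number of fitted values, and in Soloff (2026), on random offsets of support lines. The classical analogue of our correction is the periodic term of Esseen (1945) for lattice sums.

**Remark 1.1.** There is no such effect for sparse groups. Let $F$ be $C^2$ with $F'>0$, and suppose that $h=r/m\to0$ and $nh^2/\log N\to\infty$, as in Bhattacharya and Lin (2010). With probability tending to one, every observed proportion is then within $o(h)$ of its mean. Hence each $\tilde F_j$ has slope $F'+o(1)$, and at interior levels $\tilde\zeta_p$ is continuous with slope $1/F'(\zeta_p)+o(1)$.

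The results are stated and proved in Section 2, for such $F$, interior levels $p$ and deterministic $r$. Theorem 2.1 gives the exact term of order $M^{-2/3}$ in the bias, locally uniformly in $p$, when the groups are dense in the sense of (2.2). It includes the unaveraged estimate when $m/n^2\to\infty$. The other theorems assume $m/(n^{3/2}\log^{20}N)\to\infty$ and $r\sim\nu N^{2/5}$. Theorem 2.2 gives the Normal limit at the rate $N^{-2/5}$, Theorem 2.3 describes the estimated curve around a rational level, and Theorem 2.4 supplies a correction.

## 2. Asymptotic Behavior in Dense Designs

Throughout, $F$ is twice continuously differentiable on $[0,1]$, $f=F'\ge\theta>0$, and $F(0)<p<F(1)$. Write $f_p=f(\zeta_p)$ and

$$h=r/m,\qquad \ell=(r/N)^{1/3},\qquad L=\ell/h,\qquad\text{so that } nL\ell^2=1.\tag{2.1}$$

Thus $\ell$ is the scale of the error in one group, and $L$ is the scale of the number of dosages in a pooled block. We let $N\to\infty$ and assume

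$$L/\log^8N\to\infty,\qquad m\ell^2\to\infty.\tag{2.2}$$

Let $W$ be a standard two-sided Brownian motion, and put

$$X_p(t)=\sqrt{p(1-p)}\,W(t)+f_pt^2/2 .\tag{2.3}$$

Let $Z_p$ be the minimizer of $X_p$. Let $\Lambda_p$ be the length of the linear piece of its greatest convex minorant that covers $t=0$. By scaling, these are $\kappa_p=(4p(1-p)/f_p^2)^{1/3}$ times the corresponding variables for $W(t)+t^2$. Set $\tau_p^2=EZ_p^2$ and $\lambda_p=E(1/\Lambda_p)$; the proof below shows that $\lambda_p<\infty$. With the sawtooth function $\psi(x)=\lceil x\rceil-x-\frac12$, define

$$\mu_p=\frac{(1-2p)\lambda_p-F''(\zeta_p)\tau_p^2}{2f_p},\qquad R_N(p)=E\,\frac{\psi(np\lceil L\Lambda_p\rceil)}{\Lambda_p}.\tag{2.4}$$

**Theorem 2.1.** *Under (2.2), uniformly for $p$ in compact subsets of $(F(0),F(1))$,*

$$E\tilde\zeta_p-\zeta_p=\ell^2\left\{\mu_p+R_N(p)/f_p+o(1)\right\}.\tag{2.5}$$

*Proof.* It suffices to treat a sequence $p=p_N$ with an interior limit $p_0$. Write $\zeta=\zeta_p$, and let $f_0,X,Z,\Lambda,\lambda,\tau$ refer to $p_0$. The letters $c,C$ denote positive constants which may change from line to line. A quantity is *negligible* if it is $O(N^{-a})$ for every $a$.

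*Step 1. Reduction to a window.* Let $\zeta^*$ be a midpoint of two adjacent dosages with $|\zeta^*-\zeta|\le1/m$, and let $K=\lceil L\log N\rceil$. For $u\in[0,1]$ put

$$z_i=z_i(u)=\zeta^*+(i-K-1+u)h,\qquad q_i=F(z_i),\qquad t_i=(i-K)/L.\tag{2.6}$$

After relabeling, the $r$ groups correspond to $u_j=(j-\frac12)/r$. The *window* consists of the indices $1\le i\le2K$. On it, $|z_i-\zeta|\le C\ell\log N\to0$.

Let $k=\lfloor K/10\rfloor$. By Hoeffding's inequality, outside an event of probability at most $Cm^2e^{-c\log^3N}$, every average of more than $k$ consecutive proportions in a group differs from its mean by less than $\theta kh$. Then (1.1) gives $q_{i-2k}<\tilde p_i<q_{i+2k}$ for $|i-K|\le7k$, so that

$$\tilde p_{K-7k}<\tilde p_{K-3k}<p<\tilde p_{K+3k}<\tilde p_{K+7k}.$$

A break between PAV blocks persists when data are deleted from the two ends, and the fit between two breaks depends only on the data between them. Hence the window alone gives the same $\tilde\zeta_{p,j}$, except with negligible probability.

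We therefore work with independent $Y_i\sim\mathrm{Bin}(n,q_i)$, $1\le i\le 2K$, for arbitrary $u$. The value of $u$ may depend on $N$, so all estimates below are uniform in $u$. Put $S_0=0$ and $S_j=\sum_{i\le j}(Y_i-np)$, and let $J$ be the first minimizer of $S$. Define

$$\alpha_i=\min_{j<i}\frac{S_j-S_i}{i-j},\qquad\beta_i=\min_{j>i}\frac{S_j-S_i}{j-i}.$$

The numbers $n(\tilde p_i-p)$ are the slopes of the greatest convex minorant of $S$. For $0<J<2K$, the estimate from the window is thus

$$\xi+h(\omega-\tfrac12),\qquad\text{where }\ \xi=z_J+\frac h2,\quad\omega=\frac{\alpha_J}{\alpha_J+\beta_J}.\tag{2.7}$$

Set $\omega=\frac12$ if $J$ is $0$ or $2K$.

*Step 2. First order behavior.* If $j\ge K$ and $j'\ge j+L$, then $\ell E(S_{j'}-S_j)\ge c((j'-j)/L)^2$. Apply Hoeffding's maximal inequality on dyadic ranges of $j'-j$. For some $c_0>0$ and all $s\ge1$, this gives

$$P\left(\ell(S_{j'}-S_j)\le c_0s^2\text{ for some }j'\ge j+sL\right)\le Ce^{-cs^3}.\tag{2.8}$$

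The same bound holds for $j\le K$ and $j'\le j-sL$. In particular, $P(|J-K|\ge sL)\le Ce^{-cs^3}$, and $P(J\in\{0,2K\})$ is negligible.

By the functional central limit theorem, $\ell(S_{K+\lfloor tL\rfloor}-S_K)$ converges in law to $X(t)$ on compact intervals. The minimizer of $X$ on the line, or on a given half-line, is almost surely unique (Kim and Pollard (1990), Lemma 2.6). Together with (2.8), this yields

$$(\xi-\zeta)/\ell\xrightarrow{\mathcal L}Z,\quad\text{with convergence of all moments.}\tag{2.9}$$

Since $h=o(\ell)$, the same is true of $(\tilde\zeta_{p,j}-\zeta)/\ell$.

*Step 3. Sliding the grid.* We differentiate the expected minimum of $S$ with respect to $u$. A related differentiation of an attained minimum is used, for ordered $p$-values, by Soloff et al. (2024).

Write $Y_i=Y_i'+\varepsilon_i$, where $\varepsilon_i$ is the response of the last subject at $z_i$. Define

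$$A_i=\max_{v\ge0}(S_{i-1}-S_{i-1-v}),\qquad B_i=\max_{v\ge0}(S_i-S_{i+v}),\qquad D_i=B_i-A_i-Y_i'+np .$$

The variables $A_i,B_i,Y_i',\varepsilon_i$ are independent. Let $V_i^-$ and $V_i^+$ be the first values of $v$ attaining the two maxima, and put $V_i=V_i^-+V_i^++1$. As the responses are integers,

$$D_i\equiv npV_i\pmod 1.\tag{2.10}$$

One has $\min S=S_{i-1}-A_i+\min(0,\varepsilon_i-D_i)$, and $J\ge i$ if and only if $\varepsilon_i<D_i$. Since $\frac{d}{dq_i}Eg(Y_i)=nE[g(Y_i'+1)-g(Y_i')]$ for every function $g$, it follows that

$$\frac1n\frac{\partial}{\partial q_i}E\min S=E\min(1,D_i^+)=P(J\ge i)-E[1-q_i-D_i;\ 0<D_i\le1].$$

Multiply by $dq_i/du=hf(z_i)$, sum over $i$ and integrate over $u\in[0,1]$.

To evaluate the left side, note that $z_i(1)=z_{i+1}(0)$. Thus the experiments $u=0$ and $u=1$ can be realized on one walk with $2K+1$ steps. Outside an event of negligible probability, the second has minimizer $J-1$ and minimum $\min S-S_1$, in terms of the first. The left side therefore becomes $p-F(z_1(0))$, up to a negligible term.

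On the right side use

$$\sum_{i\le J}hf(z_i)=F(\xi)-F(z_1-h/2)+O(Kh^2),\qquad\int_0^1F(z_1(u)-h/2)\,du=F(z_1(0))+O(h^2).$$

Here $Kh^2=O(\ell^2\log N/L)=o(\ell^2)$. By (2.10), $1-D_i=\frac12+\psi(npV_i)$ on $\{0<D_i\le1\}$. Hence

$$\int_0^1E_uF(\xi)\,du-p=\int_0^1\sum_ihf(z_i)\,E_u\left[\tfrac12-q_i+\psi(npV_i);\ 0<D_i\le1\right]du+o(\ell^2).\tag{2.11}$$

The average over the interleaved groups is a Riemann sum in $u$. The fit (1.1) is monotone in the data, so $E_uJ$ is nonincreasing, and we have just seen that $E_0J-E_1J=1+o(1)$. Thus $u\mapsto E_u\xi$ has total variation at most $3h$ for large $N$, and

$$\Big|\frac1r\sum_jE_{u_j}\xi-\int_0^1E_u\xi\,du\Big|\le\frac3m=o(\ell^2).\tag{2.12}$$

*Step 4. Concentration bounds.* We claim that, for $|t_i|\le\frac12\log N$ and all real $x$,

$$P(x\le A_i+Y_i'\le x+1)+P(x\le B_i-Y_i'\le x+1)\le C\ell(1+|t_i|).\tag{2.13}$$

Consider first a walk with i.i.d. steps distributed as $\eta=\pm(\mathrm{Bin}(n,q)-np)$, with either choice of sign and $|q-p|\le C\ell\log N$. The variable $\eta/\sqrt n$ has mean $o(1)$, variance bounded away from zero, and bounded fourth moment. So $P(\eta\le-2\gamma\sqrt n)\ge\gamma$ for a constant $\gamma>0$.

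Let $Q_v$ be the maximum of this walk over times $0,\dots,v$. Then $Q_{v+1}$ has the law of $(\eta+Q_v)^+$, with $\eta$ independent of $Q_v$. For $v<\lfloor L\rfloor$ this gives

$$EQ_{v+1}-EQ_v-E\eta=E(\eta+Q_v)^-\ge\gamma^2\sqrt n\,P(Q_{\lfloor L\rfloor}\le\gamma\sqrt n).$$

Sum over $v$ and use Doob's bound $EQ_{\lfloor L\rfloor}\le\sqrt{nL}+L|E\eta|$. The result is

$$P(Q_{\lfloor L\rfloor}\le\gamma\sqrt n)\le CL^{-1/2}(1+|q-p|/\ell).$$

Now let $T$ be the first $v\ge0$ with $S_i-S_{i+v}\ge x$. If $T$ is finite, then $T\le V_i^+$. By (2.8), $EV_i^+\le CL(1+|t_i|)$, and $P(i+V_i^+>2K-L)$ is negligible. On the event $x\le B_i\le x+\gamma\sqrt n$, the walk never rises by more than $\gamma\sqrt n$ above its value at $T$. Its next $\lfloor L\rfloor$ steps stochastically dominate i.i.d. steps of the above kind, with $|q-p|\le C\ell(1+|t_i|+T/L)$. By the strong Markov property,

$$P(x\le B_i\le x+\gamma\sqrt n)\le CL^{-1/2}(1+|t_i|).$$

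The same argument applies to $A_i$.

Finally, divide the integers into runs of length $\lceil\sqrt n\rceil$. By unimodality, the maxima of $P(Y_i'=\cdot)$ over these runs sum to at most $C/\sqrt n$. Convolving with the law of $Y_i'$ proves (2.13), because $(nL)^{-1/2}=\ell$.

We also need the following bound, valid for every $i$ in the window:

$$P(y<D_i\le y+1)\le C\ell e^{-c|t_i|^3}\qquad(|y|\le1/\ell).\tag{2.14}$$

For bounded $t_i$ it follows from (2.13). Let $t=t_i$ be large and positive, the negative case being symmetric. We may discard the event $|Y_i'-np|>1/\ell$, which has probability at most $2e^{-cL}$. The event in (2.14) then forces $\ell A_i\le c_0t^2/4$ or $\ell B_i\ge c_0t^2/8$.

Each alternative has probability at most $Ce^{-ct^3}$. For the first, use (2.8). For the second, use Hoeffding's maximal inequality for $v\le tL$ and (2.8) for larger $v$. This already proves (2.14) if $t>\frac12\log N$. Otherwise condition on $A_i$ in the first case and on $B_i$ in the second, and apply (2.13).

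*Step 5. A local limit theorem.* Define

$$\pi(y,v)=\frac1{\ell L}\sum_iP(y<D_i\le y+1,\ V_i=v),\qquad\rho_N(x)=f_0L\,\pi(0,\lceil Lx\rceil).$$

By (2.14), $\|\rho_N\|_1$ is bounded. We shall show that the measure $E[\Lambda^{-1};\Lambda\in dx]$ is finite and has a density $\rho$, and that

$$\|\rho_N-\rho\|_1\to0.\tag{2.15}$$

First we show that small shifts have little effect. Suppose that $t_i\to t$, and let $G_i=Y_{i+1}+\dots+Y_{i+V_i^+}$, so that $B_i=npV_i^+-G_i$. If $w\ge0$ and $g$ are integers with $w=o(L)$ and $g-npw=o(1/\ell)$, then

$$d_{TV}\left((V_i^+,G_i),\ (V_i^++w,\,G_i+g)\right)\to0.\tag{2.16}$$

To see this, fix $\delta\in(0,1)$, put $k_1=\lfloor\delta L\rfloor$ and $k_2=\lfloor L/\delta\rfloor$, and compare the vectors

$$\Big(\sum_{v\le k_1}Y_{i+v};\ Y_{i+k_1+1},\dots,Y_{i+k_2}\Big),\qquad\Big(\sum_{v\le k_1+w}Y_{i+v}-g;\ Y_{i+k_1+w+1},\dots,Y_{i+k_2+w}\Big).$$

Their first coordinates have variances asymptotic to $\delta p_0(1-p_0)/\ell^2$, and means differing by $o(1/\ell)$. By the local central limit theorem for sums of independent Bernoulli variables (see, e.g., Davis and McDonald (1995)), the total variation distance between these coordinates tends to zero. The remaining coordinates have total squared Hellinger distance at most $Ck_2n(wh)^2=O(w^2/L^2)\to0$.

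A single function of the vector, namely the first maximizer over times $k_1,\dots,k_2$ together with the count up to it, returns $(V_i^+,G_i)$ from the first vector when $k_1\le V_i^+\le k_2$. It returns $(V_i^+-w,G_i-g)$ from the second when $k_1\le V_i^+-w\le k_2$. By Step 2, $V_i^+/L$ converges in law to a variable with values in $(0,\infty)$. Letting $\delta\downarrow0$ proves (2.16).

The pair $(V_i^+,G_i)$ is independent of $(A_i,V_i^-,Y_i')$. Given any value of this pair, (2.13) bounds the probability of $0<D_i\le1$ by $C\ell$. So (2.16) implies, with $y=g-npw$,

$$\sum_v\left|P(y<D_i\le y+1,\ V_i=v-w)-P(0<D_i\le1,\ V_i=v)\right|=o(\ell).$$

Sum over $i$, using (2.14) for large $|t_i|$. Taking $w=0$ gives the first of the relations

$$\sum_v|\pi(y,v)-\pi(0,v)|\to0,\qquad\sum_v|\pi(0,v-w)-\pi(0,v)|\to0\tag{2.17}$$

for integers $y=o(1/\ell)$. It extends to real $y=o(1/\ell)$, since by (2.10) the number $\pi(y,v)$ equals either $\pi(\lfloor y\rfloor,v)$ or $\pi(\lfloor y\rfloor+1,v)$. Taking $g=\lceil npw\rceil$ then gives the second relation for all $w=o(L)$. Thus the $\rho_N$ are equicontinuous under translation in the norm $\|\cdot\|_1$.

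Next we identify their weak limit. For real $a$, put

$$d(a)=\min_{s\le0}\{X(s)-as\}-\min_{s\ge0}\{X(s)-as\},$$

and let $l(a)$ be the distance between the two minimizers, choosing those nearest to $0$. Almost surely $l>0$ everywhere, and $d$ is a locally Lipschitz increasing bijection of the line with $d'=l$ almost everywhere.

The process $X(t+s)-X(t)$ has the law of $X(s)+f_0ts$. Hence, by Step 2,

$$(\ell D_i,\ V_i/L)\xrightarrow{\mathcal L}(d(-f_0t),\ l(-f_0t))\qquad\text{when }t_i\to t.$$

By (2.13), for each fixed $a$ the two minima and their difference have laws without atoms.

The slopes $a$ at which the right minimizer is not unique form a countable set determined by the right half of $W$. By independence of the two halves, almost surely none of them is a zero of $d$. The same holds on the left. Therefore $l$ is continuous at $a_0=d^{-1}(0)$. The supporting line of $X$ with slope $a_0$ touches it exactly once on each side of $0$, so $l(a_0)=\Lambda$.

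Let $\varphi$ be bounded, uniformly continuous and zero near $0$, and fix $\delta\in(0,1)$. By (2.14) and dominated convergence, the average of $f_0\sum_v\pi(y,v)\varphi(v/L)$ over the integers $0\le y<\delta/\ell$ tends to

$$\frac1\delta E\int\varphi(l(a))\,1\{0<d(a)\le\delta\}\,da=\frac1\delta E\int_0^\delta\frac{\varphi(l(d^{-1}(x)))}{l(d^{-1}(x))}\,dx.$$

The last integrand is bounded, so the limit as $\delta\downarrow0$ is $E[\varphi(\Lambda)/\Lambda]$. The first relation in (2.17) now gives $\int\varphi\rho_N\to E[\varphi(\Lambda)/\Lambda]$. In particular, $\lambda<\infty$.

No mass accumulates at $0$, because $\int_0^\delta\rho_N\le\|\rho_N-\rho_N(\cdot-\delta)\|_1$. Hence the measures $\rho_N(x)\,dx$ converge weakly, and so are tight. Tightness and equicontinuity imply relative compactness in $\|\cdot\|_1$, by the Kolmogorov–Riesz theorem. This proves (2.15).

*Step 6. The interpolation term.* We show that

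$$\frac1r\sum_jE_{u_j}\omega-\frac12=O(e_N),\qquad e_N=n^{-1/2}\log^4N.\tag{2.18}$$

This is trivial if $e_N\ge1$, so assume $e_N<1$.

We use the following case of the theorem of Sakhanenko (1984). Any $k$ independent centered variables bounded by $1$ can be coupled with independent centered Normal variables of the same variances so that the largest absolute difference $\Delta$ between their partial sums satisfies $Ee^{c\Delta}\le1+k$, with $c$ absolute.

Apply this to the individual responses. Let $g_i$ be the standardized sum of the Normal variables at $z_i$, and set

$$S_j^\circ=\sum_{i\le j}\left\{nf(\zeta)(z_i-\zeta^*)+\sqrt{np(1-p)}\,g_i\right\}.$$

Linearizing the means changes the partial sums by at most $CnK(\ell^2\log^2N+1/m)=O(\log^3N)$. Equalizing the variances adds a centered Gaussian walk of total variance $O(\log^3N)$. Therefore $\max_j|S_j-S_j^\circ|\le C\log^3N$, except with negligible probability. A superscript $\circ$ will mark quantities computed from $S^\circ$.

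Adding $\pm2C\log^3N$ to all the differences $S_j^\circ-S_i^\circ$, $j>i$, amounts to shifting the single variable $g_{i+1}$ by $O(n^{-1/2}\log^3N)$. On $|g_{i+1}|\le\log N$, this multiplies its density by $1+O(e_N)$. Up to a negligible term, we obtain

$$\sup_{x\ge0}|P(\beta_i\ge x)-P(\beta_i^\circ\ge x)|\le Ce_NP(\beta_i^\circ\ge0).$$

The same holds with strict inequalities, and for $\alpha_i$.

Now $\omega-\frac12=\sum_{0<i<2K}H(\alpha_i,\beta_i)$, where

$$H(\alpha,\beta)=\Big(\frac\alpha{\alpha+\beta}-\frac12\Big)1\{\alpha>0,\ \beta\ge0\}.$$

The function $H$ has total variation at most $3/2$ in each argument, and $\alpha_i,\beta_i$ are independent. Replacing them one at a time by $\alpha_i^\circ,\beta_i^\circ$ changes $EH(\alpha_i,\beta_i)$ by at most a negligible term plus

$$Ce_NP(\alpha_i^\circ\ge0)P(\beta_i^\circ\ge0)=Ce_NP(J^\circ=i).$$

Summing over $i$ gives $E_u\omega=E_u\omega^\circ+O(e_N)$.

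Time reversal takes the Gaussian walk with parameter $u$ to the one with parameter $1-u$, and exchanges $\alpha$ and $\beta$. So $E_u\omega^\circ+E_{1-u}\omega^\circ=1$. The $u_j$ are symmetric about $\frac12$, and (2.18) follows. The second term of (2.7) therefore contributes $O(he_N)=O(\ell^2L^{-1/2}\log^4N)=o(\ell^2)$ to $E\tilde\zeta_p$.

*Step 7. Conclusion.* On the window, $f(z_i)\to f_0$ and $q_i\to p_0$ uniformly. Also $h\ell L=\ell^2$. By (2.15), the right side of (2.11) equals

$$\ell^2\Big\{(\tfrac12-p_0)\lambda+\int\psi(np\lceil Lx\rceil)\rho(x)\,dx+o(1)\Big\}.$$

Since $\kappa_p\to\kappa_{p_0}$ and dilation is continuous in $\|\cdot\|_1$,

$$R_N(p)=\int\psi(np\lceil Lx\rceil)\rho(x)\,dx+o(1).\tag{2.19}$$

By Taylor's formula and (2.9), the left side of (2.11) equals

$$f_p\int_0^1E_u(\xi-\zeta)\,du+\tfrac12F''(\zeta)\tau^2\ell^2+o(\ell^2).$$

Combining these with (2.7), (2.12) and Step 6 proves (2.5). □

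We next choose $r$ so that the bias and the standard error have the same order. For a constant $\nu>0$, assume

$$r\sim\nu N^{2/5},\qquad m/(n^{3/2}\log^{20}N)\to\infty.\tag{2.20}$$

Then $\ell^2\sim\nu^{2/3}N^{-2/5}$, $L\asymp(m/n^{3/2})^{2/5}$, and eventually $m\ge N^{3/5}$. So (2.2) holds. *Thomae's function* $\mathcal T(x)$ equals $1/b$ if $x$ is rational with denominator $b$ in lowest terms, and $0$ if $x$ is irrational.

**Theorem 2.2.** *Assume (2.20) and fix $p$. Suppose either that $n$ is fixed, or that $np$ is rational with a denominator not depending on $N$. Then*

$$N^{2/5}(\tilde\zeta_p-\zeta_p)\xrightarrow{\mathcal L}\mathcal N\left(\nu^{2/3}\Big\{\mu_p-\frac{\lambda_p}{2f_p}\mathcal T(np)\Big\},\ \nu^{-1/3}\tau_p^2\right).\tag{2.21}$$

*Proof.* The groups are independent. By (2.9) and Lyapunov's theorem, for every sequence $p_N\to p$,

$$\sqrt r\,(\tilde\zeta_{p_N}-E\tilde\zeta_{p_N})/\ell\xrightarrow{\mathcal L}\mathcal N(0,\tau_p^2).\tag{2.22}$$

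It remains to evaluate (2.19). Since $\psi$ is bounded and $\rho$ can be approximated by step functions, it suffices to do so with the indicator of an interval in place of $\rho$.

Suppose that $np$ has denominator $b$, and let $p_N=p+s\ell^2$ with $s$ fixed. Then $np_Nv=npv+sv/L$. Split the integers $v=\lceil Lx\rceil$ into residue classes modulo $b$. Each class gives a Riemann sum. The identity $\sum_{j=0}^{b-1}\psi(x+j/b)=\psi(bx)$ then yields

$$R_N(p+s\ell^2)\to E\,\frac{\psi(bs\Lambda_p)}{b\Lambda_p}.\tag{2.23}$$

For $s=0$ the limit is $-\lambda_p/(2b)$.

On the other hand, for any $p_N\to p$,

$$R_N(p_N)\to0\quad\text{if }\ L\operatorname{dist}(knp_N,\mathbb Z)\to\infty\ \text{ for every integer }k\ge1.\tag{2.24}$$

Indeed, the geometric sums of $e^{2\pi iknp_Nv}$ over $a_1L<v\le a_2L$ are then $o(L)$, for any fixed $a_1<a_2$. By Weyl's criterion these points $np_Nv$ become equidistributed modulo $1$, and $\int_0^1\psi=0$. This covers fixed $n$ and irrational $p$. Theorem 2.1 completes the proof. □

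The displacement in (2.21) is half of an actual jump of the estimated curve. Write $\tilde\zeta_{p+}$ for the right limit of this curve at $p$.

**Theorem 2.3.** *Assume (2.20), fix $p$, and suppose that $np$ has a denominator $b$ not depending on $N$. Then the following hold.*

*(a) $\ell^{-2}(\tilde\zeta_{p+}-\tilde\zeta_p)\to\lambda_p/(bf_p)$ in mean square.*

*(b) For every real $s$, in mean square,*

$$\ell^{-2}\left(\tilde\zeta_{p+s\ell^2}-\tilde\zeta_p\right)\to\Psi(s):=\frac1{f_p}E\,\frac{\lceil bs\Lambda_p\rceil}{b\Lambda_p}.\tag{2.25}$$

*(c) As $s\downarrow0$, both $\Psi(s)-\lambda_p/(bf_p)$ and $\Psi(-s)$ are $O(e^{-c/s^3})$ for some $c>0$.*

For the true curve, the limit in (2.25) would be $s/f_p$. The estimate rounds $s$ up to a grid of random mesh $1/(b\Lambda_p)$ and averages over the mesh.

*Proof.* Convergence of the means in (b) follows from Theorem 2.1 and (2.23), applied at $s$ and at $0$. For (a), the uniformity in (2.5) allows us to take a right limit in $p$ for each fixed $N$. The law of $\Lambda_p$ has a density, and $\psi(x+)-\psi(x)=1\{x\in\mathbb Z\}$. Hence

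$$R_N(p+)-R_N(p)=E\left[\Lambda_p^{-1};\ b\text{ divides }\lceil L\Lambda_p\rceil\right]\to\lambda_p/b.$$

To bound the variances, let $I_j$ be the increment in question for group $j$. The $I_j$ are independent and all have the same sign. By the Cauchy–Schwarz inequality,

$$\operatorname{Var}\Big(\frac1r\sum_jI_j\Big)\le\frac1r\,\Big|\frac1r\sum_jEI_j\Big|^{1/2}\Big(\frac1r\sum_jE|I_j|^3\Big)^{1/2}.\tag{2.26}$$

The first average is $O(\ell^2)$. The second is $O(\ell^3)$ by (2.9); in (a), bound the jump by the increment with $s=1$. Since $r\asymp\ell^{-2}$, the variance is $O(\ell^{9/2})=o(\ell^4)$. This proves (a) and (b).

Both quantities in (c) are at most $(s/f_p)P(\Lambda_p\ge1/(bs))$ in absolute value. If $\Lambda_p\ge4x$, then in one of the intervals $(0,2x)$ and $(-2x,0)$ the minorant does not touch $X_p$. But it does touch $X_p$ at the minimizers of $X_p(t)\mp f_pxt$, which are distributed as $Z_p\pm x$. By Step 2, $P(\Lambda_p\ge4x)\le2P(|Z_p|\ge x)\le Ce^{-cx^3}$. □

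Our last result removes the arithmetic term along every convergent sequence of levels.

**Theorem 2.4.** *Assume (2.20), and let $\delta_N/\ell^2\to\infty$ and $\delta_N/\ell\to0$. Define*

$$\bar\zeta_p=\frac1{2\delta_N}\int_{p-\delta_N}^{p+\delta_N}\tilde\zeta_q\,dq.$$

*Then, for every sequence $p_N\to p$,*

$$N^{2/5}(\bar\zeta_{p_N}-\zeta_{p_N})\xrightarrow{\mathcal L}\mathcal N\left(\nu^{2/3}\mu_p,\ \nu^{-1/3}\tau_p^2\right).$$

*Proof.* The average of $\zeta_q$ over $|q-p_N|\le\delta_N$ is $\zeta_{p_N}+O(\delta_N^2)=\zeta_{p_N}+o(\ell^2)$.

Fix $\epsilon>0$. By (2.24) and a subsequence argument, there is a constant $a$ with the following property. For large $N$, $|R_N(q)|\le\epsilon$ on this interval unless $L\operatorname{dist}(knq,\mathbb Z)\le a$ for some positive integer $k\le a$. The exceptional levels occupy a fraction $O(1/L+\ell^2/\delta_N)=o(1)$ of the interval. Since $R_N$ is bounded, Theorem 2.1 gives $E\bar\zeta_{p_N}-\zeta_{p_N}=\ell^2(\mu_p+o(1))$.

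By (2.26), $\operatorname{Var}(\tilde\zeta_q-\tilde\zeta_{p_N})=O(\delta_N^{1/2}\ell^{3/2}/r)=o(\ell^2/r)$ uniformly on the interval. The conclusion follows from (2.22). □

**Remark 2.1.** Take $F(x)=x$, $p=\frac12$ and $\nu=1$, so that $\kappa_p=1$ and $\mu_p=0$. Then $\tau_p^2\approx0.2636$ (Groeneboom and Wellner (2001)). By stationarity, $\lambda_p$ is the mean number of vertices of the minorant per unit length, which is about $2.108$ (Groeneboom (2011)). The mean in (2.21) is about $-0.527$ for odd $n$ and $-1.054$ for even $n$, that is, one and two standard deviations. A nominal 95% interval centered at $\tilde\zeta_{1/2}$, using the correct variance, therefore has limiting coverage of about 82% for odd $n$ and 46% for even $n$. The dependence on parity persists when $n\to\infty$ subject to (2.20).

**Remark 2.2.** On a compact interval of interior levels, the argument of Theorem 2.4 shows that $\{p:|R_N(p)|>\epsilon\}$ has Lebesgue measure $O(1/L)$. So the effect does not enter the leading term of the mean integrated squared error over such an interval, although it is present at every customary benchmark. By Theorem 2.3, the midpoint $(\tilde\zeta_p+\tilde\zeta_{p+})/2$ removes it at a fixed rational level.

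**Remark 2.3.** Remark 1.1 and Theorem 2.3 locate the onset of the jumps at $m\approx n^{3/2}$, up to logarithmic factors, for the respective choices $r\asymp(m^4/n)^{1/5}$ and $r\asymp N^{2/5}$. We do not treat the logarithmic range in between, or a data-dependent choice of $r$.
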